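# A Short Proof of Global Convergence for Bayesian Optimization by Kernel Regression and Density-based Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BOKE algorithm of Zhu, Zhou, Jin, Xu, Yuan and Ji optimizes a noisy black-box function using a kernel regression surrogate and a kernel density bonus. Its main guarantees are that the queries fill the domain and that the simple regret, bounded in terms of the fill distance, tends to zero. We give a short, self-contained proof. Denseness follows from the pigeonhole principle and the law of large numbers, and the regret bound follows from one martingale inequality. The argument allows any diverging exploration parameter, gives a deterministic bandwidth schedule, and strengthens convergence in probability to almost sure convergence. We also repair the recommendation estimator constructed in the original proof by rounding its separation radius to a power of two. An example shows that the regret bound can fail without this repair.

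**Keywords:** Bayesian optimization, kernel regression, fill distance, simple regret, global convergence.

## 1 Introduction

Bayesian optimization searches for the maximum of an expensive function by balancing a surrogate prediction against a measure of uncertainty. To avoid the cost of Gaussian processes, Zhu et al. [1] proposed BOKE, which predicts by kernel regression (KR) and measures uncertainty by a kernel density. Their main theorem [1, Theorem 12] bounds the simple regret under noise and asserts global convergence. It rests on a denseness result for the queries [1, Theorem 9].

One route to denseness is the no-empty-ball property of Vazquez and Bect [2], given a sequential form by Chen and Lam [3]. Its principle is that an unexplored point eventually becomes more attractive than a crowded one. The proof in [1], which is the only one we know for BOKE, follows this route. It uses four prediction error theorems, two no-empty-ball lemmas, a compactness argument, and two stopping-time constructions.

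A second line of work controls prediction from dependent data. Martingale methods were applied to KR by Delattre and Gaïffas [4] and, in safe learning, by Baumann et al. [5]. For Gaussian process surrogates with added exploration steps, Kim, Hong and Lee [6] bound the regret of the final recommendation through the fill distance.

In this paper, we show that denseness needs no prediction error bound at all. In every long block of iterations from $n$ to $2n$, some query lands where the kernel density is of order $n$. There the surrogate is bounded by the triangle inequality, so an unexplored point, with its diverging bonus, would have been preferred. The comparison is quantitative and therefore covers fixed and shrinking bandwidths together. A single error bound for the recommendation, valid at all times simultaneously, then gives both parts of the main theorem. For that bound we retain from [1] the inducing points, the bias and noise decomposition, the volume count, and the discretization.

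The statement of [1, Theorem 12] concerns the maximizer of a KR estimator that is specified inside its proof. That proof applies fixed-design concentration to inducing points whose selection can depend on their own noise. We remove this dependence by scanning the queries in order of arrival and rounding the separation radius. The queries, the estimator's kernel and bandwidth, and the regret bound are unchanged.

Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the whole proof, and Section 5 concludes. Appendix A, which the proof does not use, shows why a repair is needed.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The decision set $\mathcal X\subset\mathbb R^d$ has diameter $D$. The fill distance of the first $t$ queries and the modulus of continuity of $f$ are

$$
h_t=\sup_{x\in\mathcal X}\min_{i\le t}\|x-x_i\|,\qquad
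\omega_f(z)=\sup_{x,x'\in\mathcal X,\ \|x-x'\|\le z}|f(x)-f(x')|.
$$

### 2.1 Problem formulation

We seek a maximizer $x^*$ of $f:\mathcal X\to\mathbb R$ from observations $y_t=f(x_t)+\varepsilon_t$. As usual, each query is chosen before its noise is drawn. Formally, there is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_{t-1}$-measurable (*predictable*), while $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The *simple regret* of a recommendation $\hat x_t^*$ is

$$
\mathscr S_t=f(x^*)-f(\hat x_t^*).
$$

## 3 The BOKE method

### 3.1 Allocation strategy

Given a kernel $\Psi$, bandwidths $\ell_t>0$, and deterministic parameters $\beta_t,\varrho>0$, put

$$
W_t(x)=\sum_{i\le t}\Psi\Big(\frac{x-x_i}{\ell_t}\Big),\qquad
m_t(x)=\frac1{W_t(x)}\sum_{i\le t}\Psi\Big(\frac{x-x_i}{\ell_t}\Big)y_i,
$$

with $m_t(x)=t^{-1}\sum_{i\le t}y_i$ where $W_t(x)=0$. After $T_0$ initial observations, BOKE takes $x_{t+1}$ to be a maximizer of

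$$
a_t(x)=m_t(x)+\beta_t\,(W_t(x)+\varrho)^{-1/2}.
$$

Since $a_t$ can be discontinuous, we require only

$$
a_t(x_{t+1})\ge\sup_{x\in\mathcal X}a_t(x)-1,\qquad t\ge T_0. \tag{1}
$$

### 3.2 Recommendation strategy

For $r>0$, scan $x_1,x_2,\dots$ in order, and keep a query if its distance from every previously kept query exceeds $r$. Let $I(r)$ be the set of kept indices. For fixed $r$, the event $\{i\in I(r)\}$ belongs to $\mathcal F_{i-1}$.

Fix $\gamma\in(0,1)$ and let $r_t=2^{\lceil\log_2h_t\rceil}\in[h_t,2h_t)$. The *inducing points* at time $t$ are those indexed by $I_t=I(r_t)\cap\{1,\dots,t\}$. We recommend

$$
\hat x_t^*\in\operatorname*{arg\,max}_{x\in\mathcal X}\hat m_t(x),\qquad
\hat m_t(x)=\frac{\sum_{i\in I_t}\Psi\big((x-x_i)/h_t^{1-\gamma}\big)\,y_i}{\sum_{i\in I_t}\Psi\big((x-x_i)/h_t^{1-\gamma}\big)}. \tag{2}
$$

This is the greedy construction of [1], with separation radius $r_t$ in place of $h_t$. We show below that the denominator is positive on $\mathcal X$ once $h_t$ is small, so that $\hat m_t$ is continuous and has a maximizer. Earlier recommendations may be arbitrary.

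## 4 Convergence analysis

The following hypotheses of [1] are in force throughout.

**Assumption 1.** $\mathcal X$ is convex and compact, and has an interior point.

**Assumption 2.** $f$ is continuous.

**Assumption 3.** $\Psi:\mathbb R^d\to[0,1]$ is Hölder continuous, vanishes outside $B(0,R)$, and has $\Psi(0)=1$.

**Assumption 4.** The $\varepsilon_t$ are independent and centered, and $\mathbb E e^{\lambda\varepsilon_t}\le e^{\varsigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

The fifth assumption of [1], a polynomial lower bound on $\ell_t$, is not used, although our schedules satisfy it. We fix $\kappa\in(0,1]$ such that $\Psi\ge1/2$ on $B(0,\kappa)$.

### 4.1 A prediction error bound for KR

We use the standard maximal form of the Azuma–Hoeffding inequality [7, 8].

**Lemma 1.** *Let $u,v>0$ be constants, and let $(w_i)$ be predictable with $\sum_iw_i^2\le v$. With probability at least $1-2e^{-u}$,*

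$$
\sup_t\Big|\sum_{i\le t}w_i\varepsilon_i\Big|\le\varsigma\sqrt{2uv}.
$$

**Proof.** The process $\exp\big(\lambda\sum_{i\le t}w_i\varepsilon_i-\frac12\lambda^2\varsigma^2\sum_{i\le t}w_i^2\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it reaches $e^u$ with probability at most $e^{-u}$. Take $\lambda=\pm\varsigma^{-1}\sqrt{2u/v}$. ∎

**Theorem 2.** *There are $C>0$ and $h_*\in(0,1/2]$, depending only on $\mathcal X,\Psi,\varsigma,\gamma$, with the following property. For any predictable queries and any $\delta\in(0,1)$, with probability at least $1-\delta$, every $t$ with $h_t\le h_*$ satisfies*

$$
\sup_{x\in\mathcal X}|\hat m_t(x)-f(x)|\le C\,h_t^{\gamma d/2}\sqrt{\ln\frac{2}{\delta h_t}}+\lceil R\rceil\,\omega_f(h_t^{1-\gamma}). \tag{3}
$$

**Proof.** Choose $h_*\le1/2$ so that $6h\le\kappa h^{1-\gamma}\le D$ whenever $0<h\le h_*$.

*Denominator and bias.* Suppose $h=h_t\le h_*$, and put $b=h^{1-\gamma}$. For $x\in\mathcal X$, convexity places the set $x+\frac{\kappa b}{2D}(\mathcal X-x)$ inside $\mathcal X\cap B(x,\kappa b/2)$. Each of its points is within $h+r_t\le3h\le\kappa b/2$ of an inducing point. Hence this set, of volume $(\kappa b/(2D))^d\operatorname{vol}(\mathcal X)$, is covered by the balls of radius $3h$ around the inducing points in $B(x,\kappa b)$. These points have weight at least $1/2$, so comparing volumes gives

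$$
\sum_{i\in I_t}\Psi\big((x-x_i)/b\big)\ge c\,(b/h)^d=c\,h^{-\gamma d}, \tag{4}
$$

where $c>0$ depends only on $\mathcal X$ and $\Psi$. Only points within $Rb$ of $x$ have positive weight. The bias is therefore at most $\omega_f(Rb)\le\lceil R\rceil\omega_f(b)$, where the last inequality follows by subdividing a segment.

*Noise.* Fix a deterministic $r\in\{1/2,1/4,\dots\}$. For $p=(x,b)$ in $P_r=\mathcal X\times[r,r^{1-\gamma}]$, define the predictable weights

$$
w_i(p)=\mathbf 1\{i\in I(r)\}\,\Psi\big((x-x_i)/b\big).
$$

The balls of radius $r/2$ around kept points are disjoint, so a ball of radius $a$ contains at most $(1+2a/r)^d$ kept points. With $V=(1+2\max\{R,D\})^d$, this gives

$$
\#I(r)\le Vr^{-d},\qquad \sum_iw_i(p)^2\le Vr^{-\gamma d}.
$$

The map $p\mapsto(x-x_i)/b$ is $(1+D)r^{-2}$-Lipschitz on $P_r$, and $\Psi$ is Hölder continuous. Thus $P_r$ has a deterministic net $G_r$, of size polynomial in $1/r$, such that every $p\in P_r$ has some $p'\in G_r$ with $\sup_i|w_i(p)-w_i(p')|\le r^d$.

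We apply Lemma 1 to the following sequences:

- $(w_i(p'))_i$ for each $p'\in G_r$, with $v=Vr^{-\gamma d}$;
- $(\mathbf 1\{i\text{ is the }j\text{th element of }I(r)\})_i$ for each $j\le Vr^{-d}$, with $v=1$.

There are at most $r^{-A}$ of these, for a constant $A$ depending only on $\mathcal X$ and $\Psi$. With $u=\ln(2r^{-A-1}/\delta)$, all the resulting bounds hold outside an event of probability at most $\delta r$. The second family gives $|\varepsilon_i|\le\varsigma\sqrt{2u}$ for all $i\in I(r)$. Passing from $p$ to $p'$, we obtain, for all $t$ and all $p\in P_r$,

$$
\Big|\sum_{i\le t}w_i(p)\varepsilon_i\Big|\le\varsigma\sqrt{2u}\,\Big(\sqrt{Vr^{-\gamma d}}+r^d\cdot Vr^{-d}\Big)
\le C' r^{-\gamma d/2}\sqrt{\ln\frac2{\delta r}}, \tag{5}
$$

where $C'=2V\varsigma\sqrt{2(A+1)}$.

Since $\sum_r\delta r=\delta$, with probability at least $1-\delta$ inequality (5) holds for all dyadic $r\le 1/2$ at once. On this event we may take $r=r_t$ and $b=h_t^{1-\gamma}\in[r_t,r_t^{1-\gamma}]$. Dividing (5) by (4), using $r_t\ge h_t$, and adding the bias proves (3). ∎

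### 4.2 Algorithmic consistency

This subsection does not use the preceding one. Put $g_n=\min\{n,\inf_{t\ge n}\beta_t\}$. If $\beta_t\to\infty$, this sequence is positive, nondecreasing and unbounded.

**Theorem 3 (Algorithmic consistency).** *Run BOKE with $\beta_t\to\infty$ and nonincreasing, possibly data-dependent, bandwidths. Almost surely, if $g_n\ell_{2n}^d\to\infty$, then*

$$
h_{2n}\le R\,\ell_n\quad\text{for all large }n. \tag{6}
$$

*In particular:*

*(i) If $\ell_t\equiv\ell$, then almost surely $h_t\le R\ell$ for all large $t$.*

*(ii) The deterministic schedule $\ell_t=g_{\lceil t/2\rceil}^{-1/(2d)}$ satisfies $t^{-1/(2d)}\le\ell_t\to0$ and gives $h_t\to0$ almost surely.*

**Proof.** The variables $|\varepsilon_i|$ are independent with second moments at most $\varsigma^2$, and $f$ is bounded. Kolmogorov's strong law of large numbers therefore gives

$$
M:=\sup_{t\ge1}\frac1t\sum_{i\le t}|y_i|<\infty\quad\text{almost surely}.
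$$

The rest of the proof is deterministic. Partition $\mathcal X$ into $N=O(1+\ell_{2n}^{-d})=o(g_n)$ cells of diameter at most $\kappa\ell_{2n}$. Let $n$ be large enough that $n\ge\max\{T_0,2N\}$.

Some cell contains at least $n/N$ of the queries $x_{n+1},\dots,x_{2n}$. Let $x_{t+1}$ be the last of these, so that $n\le t<2n$. Each earlier one contributes at least $1/2$ to $W_t(x_{t+1})$, whence $W_t(x_{t+1})\ge n/(4N)$. The numerator of $m_t$ is at most $\sum_{i\le t}|y_i|\le2nM$, so

$$
a_t(x_{t+1})\le8MN+2\beta_t\sqrt{N/n}.
$$

Suppose that $h_{2n}>R\ell_n$. Then $h_t>R\ell_t$, so some $z\in\mathcal X$ has $W_t(z)=0$, and

$$
a_t(z)\ge-M+\beta_t\varrho^{-1/2}.
$$

Insert these two bounds into (1) and divide by $\beta_t\ge g_n$:

$$
\varrho^{-1/2}\le\frac{8MN+M+1}{g_n}+2\sqrt{N/n}.
$$

The right side tends to zero, because $N=o(g_n)$ and $g_n\le n$. Thus $h_{2n}>R\ell_n$ for only finitely many $n$, which proves (6).

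Finally, $g_n\ell_{2n}^d$ equals $g_n\ell^d$ in case (i) and $\sqrt{g_n}$ in case (ii). Both claims follow from (6), since $h_t$ is nonincreasing. ∎

**Remark 1.** The theorem also covers the schedule of [1], which holds the bandwidth at $\ell_j'$ until $h_t<2R\ell_j'$ and then moves to $\ell_{j+1}'$, where $\ell'_j\downarrow0$. A stage that never ended would contradict (6), so $h_t\to0$ almost surely.

**Remark 2.** The variant BOKE+ maximizes $a_t$ at each step independently with probability $q>0$. Almost surely, for all large $n$, at least $qn/2$ of the queries $x_{n+1},\dots,x_{2n}$ are chosen this way. Applying the pigeonhole principle to these queries replaces $N$ by $2N/q$. Hence Theorem 3, and with it Theorem 4 below, also holds for BOKE+.

### 4.3 Regret analysis

The next result contains the conclusions of [1, Theorem 12]. There it is assumed that $\beta_t=\Omega(\sqrt{\ln t})$, and the convergence in part (ii) is in probability.

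**Theorem 4 (Global convergence).** *Run BOKE with $\beta_t\to\infty$, and recommend by (2) with any $\gamma\in(0,1)$.*

*(i) There are $C_0,C_1,\ell_{\max}>0$, depending only on $\mathcal X,\Psi,\varsigma,\gamma$, such that for every fixed bandwidth $\ell\le\ell_{\max}$ and every $\delta\in(0,1)$,*

$$
\liminf_{t\to\infty}\mathbb P\left[\mathscr S_t\le C_0\left(h_t^{\gamma d/2}\sqrt{d\ln(C_1h_t^{-d})+\ln(8/\delta)}+\omega_f(h_t^{1-\gamma})\right)\right]\ge1-\delta. \tag{7}
$$

*(ii) Under the schedule of Theorem 3(ii), or that of Remark 1, $\ell_t\to0$ and $\mathscr S_t\to0$ almost surely.*

**Proof.** When $h_t\le h_*$, we have $\hat m_t(\hat x_t^*)\ge\hat m_t(x^*)$, and therefore

$$
\mathscr S_t\le2\sup_{x\in\mathcal X}|\hat m_t(x)-f(x)|. \tag{8}
$$

**(i)** Take $\ell_{\max}=h_*/R$, $C_0=2\max\{C,\lceil R\rceil\}$, and $C_1=\max\{1,D\}^d$. By Theorem 3(i), almost surely $h_t\le h_*$ for all large $t$. For such $t$,

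$$
\ln\frac{2}{\delta h_t}\le d\ln(C_1h_t^{-d})+\ln(8/\delta).
$$

By (3) and (8), with probability at least $1-\delta$ the event in (7) occurs for all large $t$. Fatou's lemma gives (7).

**(ii)** Under either schedule, $\ell_t\to0$ and $h_t\to0$ almost surely. Since $f$ is uniformly continuous, the right side of (3) then tends to zero. Hence $\mathbb P[\mathscr S_t\to0]\ge1-\delta$ for every $\delta\in(0,1)$. ∎

## 5 Conclusions

The global convergence of BOKE reduces to two independent facts. A diverging bonus leaves no region unexplored, because the surrogate is bounded at crowded queries. Kernel regression on a predictably chosen net is uniformly accurate once the fill distance is small. As in [1], the resulting guarantee for BOKE is asymptotic, and we have not tried to optimize the bandwidth schedule.

## Appendix A. Failure of the unrounded estimator

**Proposition 5.** *If $I(r_t)$ is replaced by $I(h_t)$ in the definition of (2), then Theorem 4(i) is false for every $\gamma\in(0,1)$. This remains so with a deterministic initial design, exact maximization of $a_t$, $\beta_t=\Omega(\sqrt{\ln t})$, and constants that may also depend on $f$ and $\varrho$.*

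**Proof.** Take $\mathcal X=[0,1]$, $f(x)=\min\{0,x-1/2\}$, $\Psi(s)=\min\{1,8(1-|s|)_+\}$, and $\varrho=\varsigma=1$. Let $\ell=1/n$ with $n$ large. We describe points by the coordinate $s=x/\ell\in[0,n]$ and put $J=n-3$.

*Initial data.* Let $H=12n$ and $\xi=H\operatorname{sign}(Z)\mathbf 1\{|Z|\ge H\}$, where $Z$ is standard normal. Since $\xi$ is symmetric and $|\xi|\le|Z|$, it is sub-Gaussian with variance proxy $1$. Choose $K$ so that, with probability at least $1/2$, one of $K$ independent copies of $\xi$ equals $H$. Fix $z_0<\dots<z_K$ in $[5/16,7/16]$, put $P=n+K+1$, and fix an integer $Q\ge\max\{4KH,8P+1\}$.

The design begins with $0,z_0,\dots,z_K$. It continues with all half-integers in $[0,n]$ except $J+1/2$, and then with the integers of $[0,n]$ until each occurs $Q$ times. The noises at $z_1,\dots,z_K$ are independent copies of $\xi$. Those at $J+3/2$ and at the first copy of $J$ are independent uniform signs. All other noises, including later ones, are zero.

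Let $E$ be the event that both signs are $+1$ and some $z_k$ has noise $H$. Then $\mathbb P[E]\ge1/8$. We work on $E$ and let $k\ge1$ be the first such index.

*The first iteration.* Put $u=\Psi(s-J)$ and $v=\Psi(s-J-3/2)$. Every $s$ gives weight one either to two integers or to an integer and a half-integer of the design, so $W_{T_0}\ge Q+1$. The numerator of $m_{T_0}$ is at most $u+v$. Indeed, the $z_j$ contribute at most $KH$, and only for $s<2$, where the nearest integer contributes at most $-Q/4$.

If $u+v\le1$, then $m_{T_0}\le1/(Q+1)$. Otherwise $J+1/2<s<J+1$, the numerator equals $u+v$, and $W_{T_0}=Q(1+u)+v$. In that case

$$
\frac2{2Q+1}-m_{T_0}=\frac{(1-u)+(2Q-1)(1-v)}{(2Q+1)W_{T_0}}\ge\frac{2-u-v}{(2Q+1)^2},
$$

while $(W_{T_0}+1)^{-1/2}-(2Q+2)^{-1/2}\le Q(2-u-v)$. Set $\beta_{T_0}=(2Q+1)^{-3}$. The two cases show that every point with $u=v=1$ maximizes $a_{T_0}$. These points form the interval $[J+5/8,J+7/8]$, and we break the tie by querying $J+2z_{k-1}$. The fill distance becomes $\ell z_{k-1}$.

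*Later iterations.* We choose $\beta_t$ so that all later queries are integers. Inductively, at most $P$ queries are not integers. Write $s=j+\lambda$ with $j$ an integer and $0<\lambda<1$, and compare each function with its chord on $[j,j+1]$. A $\Lambda$-Lipschitz function differs from its chord by at most $2\Lambda\lambda(1-\lambda)$.

Since $\Psi(\lambda)\ge1-\lambda^2$, the contribution of the integers to $W_t$ exceeds its chord by at least $2Q\lambda(1-\lambda)$. The remaining contribution is $8P$-Lipschitz. Thus $W_t$ exceeds its chord by at least $\lambda(1-\lambda)$. The function $w\mapsto(w+1)^{-1/2}$ is convex, with slope at most $-\frac12(t+1)^{-3/2}$ on $[0,t]$. Hence $(W_t+1)^{-1/2}$ lies below its chord by at least $\frac12(t+1)^{-3/2}\lambda(1-\lambda)$.

The observations are bounded and $W_t\ge1$, so $m_t$ has a deterministic Lipschitz bound $\Lambda_t$. Choose $\beta_t>\max\{t,4\Lambda_t(t+1)^{3/2}\}$. Then $a_t$ lies strictly below its chords, and all its maximizers are integers. Consequently $h_t=\ell z_{k-1}$ for every $t>T_0$.

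*The recommendation.* The scan with radius $h_t$ keeps $0$ and $z_k$ and discards the other $z_j$. It keeps at most $4n$ points in total. The observation at $z_k$ is at least $H-1/2$, and all other kept observations lie in $[-1,1]$. So the estimator is at least $-1+H/(4n)=2$ at $z_k$, and at most $1$ wherever $z_k$ has weight zero.

In the original coordinate, this forces $\hat x_t^*\le\ell+\ell^{1-\gamma}$. For large $n$, we thus have $\mathscr S_t\ge1/4$ on $E$ for all $t>T_0$. But $h_t\le1/n$, so for any fixed $C_0,C_1$ and $\delta=1/16$, the regret bound in (7) is below $1/4$ when $n$ is large. The probability in (7) is then at most $7/8<1-\delta$. ∎
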